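\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\Hol}{\mathcal{F}(\eta,H)}
\newcommand{\good}{\mathcal{E}}
\newcommand{\info}{\mathcal{I}}

\begin{document}

\begin{center}
{\LARGE\bf Sharp Rates for Learning a Skill Distribution\\[3pt] by Counting Wins}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a tournament among $n$ players whose skills are drawn independently from an unknown distribution, and ask how well that distribution can be estimated from the outcomes. Each pair meets with probability $p$ and then plays $r$ games under the Bradley--Terry--Luce model. For a skill density of H\"older smoothness $\eta$, the known upper and lower bounds on the mean integrated squared error differ by a polynomial factor, even for a round robin. We show that the minimax rate is
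\[
n^{-\frac{2\eta}{2\eta+1}}+\Big[npr\,\log\Big(e+\frac{n}{(npr)^{\eta+1/2}}\Big)\Big]^{-\eta},
\]
up to constant factors, for every $\eta>0$, every $r\ge1$ and all $np\gtrsim\log n$. The rate is attained by estimating the distribution of Borda scores from win counts, and then converting scores into skills. We also find the minimax Wasserstein rate for arbitrary bounded skill distributions, and show that the counting step needs no model for the comparison probabilities.
\end{abstract}

\section{Introduction}

The outcomes of pairwise contests are usually used to rate or rank the contestants. Often, however, the object of interest is the population from which they come. One may wish to know whether a league is evenly matched, whether the players of an online game fall into distinct tiers, or how much skill there is among fund managers. These are questions about the \emph{distribution} of skill. In this paper we determine how accurately that distribution can be learned.

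The estimation of individual skills under the Bradley--Terry--Luce (BTL) model~\cite{BT52,Luc59} is well understood (e.g.,~\cite{HOX14,NOS17,CFMW19}). If each player takes part in about $d$ games against random opponents, then a typical skill can be estimated to within order $1/\sqrt d$, and no better. Much less is known about the distribution. Diel et al.~\cite{DLL20} analyze its nonparametric maximum likelihood estimate when each player has a bounded number of opponents. A separate literature~\cite{TKV17,VKVK19} treats populations of independent coins, and finds that the distribution of the biases can be learned more accurately than the biases themselves.

The work closest to ours is that of Jadbabaie, Makur and Shah~\cite{JMS20}, who formulated the problem of estimating a smooth skill density from a random tournament. They estimate every skill and apply a kernel density estimator to the results. For a round robin and a density of smoothness $\eta$, their bound on the mean integrated squared error is of order $(\log n/n)^{\eta/(\eta+1)}$. The available lower bound is $n^{-2\eta/(2\eta+1)}$, the rate for directly observed skills. The two exponents approach each other as $\eta\to\infty$, but they differ for every finite $\eta$. To our knowledge the minimax rate has remained open, as has the number of games needed to do as well as with direct observation.

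We settle both questions using an idea of Shah and Wainwright~\cite{SW18}. Their approach to ranking sets the model parameters aside and targets the \emph{score} of a player, the probability of beating a random opponent. The win count estimates the score without bias under any model, and they prove that knowing a parametric model would improve on counting by constant factors at most. We use the same change of target for distributions. Products of game outcomes give nearly unbiased estimates of rapidly oscillating functions of the score, so the noise can be removed on the score scale, and the skills recovered afterwards. The resulting method has three properties.
\begin{itemize}[leftmargin=*]
\item \emph{Optimality for densities:} it attains the minimax rate, including the logarithmic factor, for every smoothness level and every number of games per pair.
\item \emph{Optimality without smoothness:} for an arbitrary bounded skill distribution, its Wasserstein error is of order $n^{-1/2}+(d\log n)^{-1/2}$, which cannot be improved.
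\item \emph{Robustness:} the counting step recovers the distribution of scores for any matrix of comparison probabilities. With one game per meeting and $\log n\lesssim d\le n^{3/4}$, it does so at the rate that is optimal under the BTL model.
\end{itemize}

Section~\ref{sec:background} sets up the problem and describes the estimator. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:discussion} lists some questions that remain.

\section{Background and problem formulation}
\label{sec:background}

\subsection{Problem statement}

The skills $w_1,\dots,w_n$ are drawn independently from an unknown distribution $\mu$ on a known interval $[-B,B]$. Player $i$ beats player $j$ with probability
\begin{equation}
\label{eq:btl}
M_{ij}=F(w_i-w_j),\qquad F(t):=\frac1{1+e^{-t}}.
\end{equation}
Each pair meets with probability $p$, independently of the skills and of the other pairs, and a pair that meets plays $r$ independent games. We observe the indicator $A_{ij}$ of a meeting and, when $A_{ij}=1$, the fraction $Y_{ij}$ of the games won by $i$. We write
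\[
d:=npr,
\]
which is essentially the expected number of games per player. As in~\cite{SW18}, the score of player $i$ is $\tau_i:=\frac1n\sum_{j=1}^nM_{ij}$, where $M_{ii}=\frac12$.

Translating $\mu$ does not change the law of the data, so we measure errors modulo translation. For densities and for distributions, respectively, we use
\[
D_2(\wh f,f):=\inf_{s\in\R}\|\wh f-f(\cdot-s)\|_2,\qquad
D_W(\wh\mu,\mu):=\inf_{s\in\R}W_1\big(\wh\mu,\mu(\cdot-s)\big).
\]
Here $W_1$ is the Wasserstein distance. On the line it equals the $L^1$ distance between distribution functions, and also the $L^1$ distance between quantile functions.

\subsection{Two classes of skill distributions}

\paragraph{Smooth densities:} For $\eta>0$, let $\Hol$ be the set of densities on $\R$ that vanish outside $[-B,B]$ and have $\eta$-H\"older norm at most $H$. This means that the derivatives of orders $0,\dots,\lceil\eta\rceil-1$ are bounded by $H$, and that the last of them is H\"older continuous on $\R$ with exponent $\eta-\lceil\eta\rceil+1$ and constant $H$. We take $H$ larger than a constant $H_0(\eta,B)$, so that the class is not degenerate.

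\paragraph{Arbitrary distributions:} Let $\mathcal P$ be the set of all probability measures on $[-B,B]$. In formulas, this class corresponds to $\eta=0$.

\medskip
For $\eta\ge0$, define the \emph{resolution} $\Delta_\eta$ by
\begin{equation}
\label{eq:resolution}
L_\eta:=\log\Big(e+\frac{n}{d^{\eta+1/2}}\Big),\qquad
\Delta_\eta:=\max\Big\{n^{-\frac1{2\eta+1}},\ \frac1{\sqrt{d\,L_\eta}}\Big\}.
\end{equation}
The letters $c,C$, with or without subscripts, denote positive constants that depend only on $(\eta,H,B)$. Throughout the paper we assume that
\begin{equation}
\label{eq:regime}
n\ge C_0\qquad\text{and}\qquad np\ge C_0\log n
\end{equation}
for a sufficiently large $C_0$. Up to the constant, the second condition says that the comparison graph is connected with high probability.

\subsection{The counting estimator}
\label{sec:estimator}

Let $N=\lfloor(n-1)/2\rfloor$. Fix disjoint sets $I,J$ of $N$ players each, and one further player $o$. The score of $i\in I$ against $J$ is
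\[
\theta_i:=\frac1N\sum_{j\in J}M_{ij},
\]
and $\nu_I$ denotes the empirical distribution of $(\theta_i)_{i\in I}$. Every object labelled by $I$ has a counterpart labelled by $J$, obtained by exchanging the two sets.

Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For a cutoff $\Omega>0$, let $K_\Omega$ be the kernel with Fourier transform $\chi(\cdot/\Omega)$. Unless stated otherwise, $\Omega=c_1/\Delta_\eta$ for a small constant $c_1$. For a signed measure or a function $\xi$, put
\[
\|\xi\|_*:=\sup\Big\{\int u\,d\xi\ :\ u\text{ is $1$-Lipschitz and vanishes outside }[-1,2]\Big\}.
\]
For probability measures $\nu,\nu'$ on $[0,1]$, Kantorovich duality gives $\|\nu-\nu'\|_*=W_1(\nu,\nu')$.

\paragraph{Step 1: rough predictions.} Run Rank Centrality~\cite{NOS17} on the games within $I\cup\{o\}$, and separately on those within $J\cup\{o\}$. Taking logarithms gives an estimate $\widetilde w_i$ of $w_i-w_o$ for each $i\in I\cup J$. Set $\Mt_{ij}=F(\widetilde w_i-\widetilde w_j)$.

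\paragraph{Step 2: counting.} For $i\in I$ and $\omega\in\R$, use the games between $I$ and $J$ to form
\begin{equation}
\label{eq:Z}
Z_i(\omega):=\exp\Big(\frac{\iu\omega}N\sum_{j\in J}\Mt_{ij}\Big)\prod_{j\in J:\,A_{ij}=1}\Big(1+\frac{\iu\omega\,(Y_{ij}-\Mt_{ij})}{Np}\Big).
\end{equation}
This is an estimate of $e^{\iu\omega\theta_i}$. When $r=1$ and $\Mt$ is replaced by zero, it is simply $1+\iu\omega/(Np)$ raised to the number of wins. The predictions improve its accuracy but do not change its target. Define the real function
\[
\wh g_I(x):=\frac1{2\pi}\int\chi(\omega/\Omega)\,\frac1N\sum_{i\in I}Z_i(\omega)\,e^{-\iu\omega x}\,d\omega .
\]

\paragraph{Step 3: sorted scores.} Let $\wh\nu_I$ minimize $\|\wh g_I-\nu\|_*$ over probability measures $\nu$ on $[0,1]$. For $i=1,\dots,N$, let $\wh q^{\,I}_i$ be the average of the quantile function of $\wh\nu_I$ over $[\frac{i-1}N,\frac iN]$. Add a common constant to the $2N$ entries of $\wh q=(\wh q^{\,I},\wh q^{\,J})$ so that they sum to $N$.

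\paragraph{Step 4: from scores to skills.} Let $\bar F$ equal $F$ on $[-2B,2B]$ and continue along its tangent lines outside this interval. Let $(\wh x,\wh y)\in\R^N\times\R^N$ solve the system
\begin{equation}
\label{eq:system}
\frac1N\sum_{j=1}^N\bar F(x_i-y_j)=q^I_i,\qquad
\frac1N\sum_{i=1}^N\bar F(y_j-x_i)=q^J_j,\qquad \sum_{j=1}^Ny_j=0
\end{equation}
with $q=\wh q$. Lemma~\ref{lem:invert} below shows that the solution exists and is unique. The estimate $\wh\mu$ is the empirical distribution of the $\wh y_j$, each clipped to $[-2B,2B]$. The density estimate is
\begin{equation}
\label{eq:fhat}
\wh f(w):=\wh g_I\big(\wh T(w)\big)\,\wh T'(w),\qquad \wh T(w):=\frac1N\sum_{j=1}^NF(w-\wh y_j),
\end{equation}
with its values clipped to $[0,H]$, and set to zero outside $[-2B,2B]$. Steps 3 and 4 both amount to convex programs.

\section{Main results}
\label{sec:results}

We present three results, under successively weaker assumptions. Each pairs a guarantee for the counting estimator with a lower bound that holds for all estimators.

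\subsection{Rates for smooth skill densities}

\begin{theorem}
\label{thm:density}
Let $\eta>0$ and $r\ge1$, and assume condition~\eqref{eq:regime}.
\begin{enumerate}
\item[(a)] The counting estimator~\eqref{eq:fhat} satisfies
\[
\sup_{f\in\Hol}\E\big[D_2(\wh f,f)^2\big]\le C\,\Delta_\eta^{2\eta}.
\]
\item[(b)] Conversely, every estimator $f^\dagger$ satisfies
\[
\sup_{f\in\Hol}\E\big[D_2(f^\dagger,f)^2\big]\ge c\,\Delta_\eta^{2\eta}.
\]
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks:} First, the two terms in~\eqref{eq:resolution} have different sources. One is the cost of sampling only $n$ players, and the other is the cost of seeing only $d$ games of each. When $d$ is polynomially smaller than $n^{2/(2\eta+1)}$, the resolution is of order $1/\sqrt{d\log n}$. This is finer by a factor $\sqrt{\log n}$ than the accuracy of an individual rating, and finer by a factor $\log n$ than the separation $\sqrt{\log n/d}$ needed for exact ranking~\cite{SW18}.

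Second, the translation used in the proof of part (a) is by the mean skill of the players in $J$. If $f$ is normalized to have mean zero, then omitting it adds at most $Cn^{-\min\{\eta,1\}}$ to the risk. For $\eta\ge\frac12$, part (a) therefore also holds for the ordinary $L^2$ loss over centered densities.

The theorem shows exactly when the games are as informative as the skills themselves.

\begin{corollary}
\label{cor:oracle}
Under condition~\eqref{eq:regime}, the minimax risk is of order $n^{-2\eta/(2\eta+1)}$ if and only if $npr\gtrsim n^{2/(2\eta+1)}$. For a single round robin ($p=r=1$), the minimax risk is of order
\[
n^{-\frac{2\eta}{2\eta+1}}\quad\text{if }\eta\ge\tfrac12,\qquad\qquad (n\log n)^{-\eta}\quad\text{if }\eta<\tfrac12 .
\]
\end{corollary}

\noindent For instance, a Lipschitz density requires order $n^{2/3}$ games per player, and a density with a Lipschitz derivative requires order $n^{2/5}$.

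\paragraph{Detailed comparison to related work:}
Jadbabaie et al.~\cite{JMS20} use the same sampling design, also with $np\gtrsim\log n$. Their bound is of order
\[
\Big(\frac{\log n}{n\min\{pr,1\}}\Big)^{\eta/(\eta+1)}.
\]
The rate $\Delta_\eta^{2\eta}$ is of smaller order for all $(\eta,p,r)$. For a Lipschitz density and a round robin, the exponent of $n$ improves from $\frac12$ to $\frac23$. The conventions differ somewhat. They work with the multiplicative skills $e^{w_i}$, and fix the scale by assuming that the density is bounded below near the top of its support. We require smoothness on the whole line and work modulo the unidentifiable translation.

Several ingredients of our estimator are classical. The product~\eqref{eq:Z} rests on the identity $\E(1+z)^X=e^{\lambda z}$ for a Poisson variable $X$ of mean $\lambda$. Fourier methods for Poisson mixtures appear in~\cite{Zha95}, and recentered products of this type are known in simulation as Poisson estimators~\cite{BPRF06}. Subtracting a prediction whose average is known is the difference estimator of survey sampling~\cite{CSW76}. The frequency cutoff is standard in deconvolution~\cite{Fan91}. Step 4 is related to the inversion of degree sequences by Chatterjee et al.~\cite{CDS11}.

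\subsection{Arbitrary distributions under Wasserstein error}

The same procedure, tuned with $\eta=0$, is optimal when no density is assumed to exist.

\begin{theorem}
\label{thm:wass}
Let $r\ge1$, and assume condition~\eqref{eq:regime}.
\begin{enumerate}
\item[(a)] The counting estimator $\wh\mu$ satisfies
\[
\sup_{\mu\in\mathcal P}\E\big[D_W(\wh\mu,\mu)\big]\le C\Big(\frac1{\sqrt n}+\frac1{\sqrt{npr\log n}}\Big).
\]
\item[(b)] Conversely, every estimator $\mu^\dagger$ satisfies
\[
\sup_{\mu\in\mathcal P}\E\big[D_W(\mu^\dagger,\mu)\big]\ge c\Big(\frac1{\sqrt n}+\frac1{\sqrt{npr\log n}}\Big).
\]
\end{enumerate}
\end{theorem}

For $n$ independent coins tossed $d$ times each, Vinayak et al.~\cite{VKVK19} obtain the rate $1/\sqrt{d\log n}$ when $d$ lies between $\log n$ and a small power of $n$. Our hard instances, like theirs, have many matching moments. A tournament raises two further difficulties. The map from skills to winning probabilities depends on the unknown distribution, and the records of different players are dependent. These are handled by Lemmas~\ref{lem:invert} and~\ref{lem:fisher}, respectively.

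\subsection{Score distributions without a model}

We now drop assumption~\eqref{eq:btl}. Let $M\in[0,1]^{n\times n}$ be any fixed matrix with $M+M^T=11^T$, and let $\nu(M)$ be the empirical distribution of its scores $\tau_1,\dots,\tau_n$. We choose $I$ and $J$ uniformly at random, skip Step 1, and compute $\wh\nu_I$ with $\Mt=0$ and $\Omega=c_1\sqrt{np\log n}$. For $r=1$, this estimator depends only on the win counts of $I$ against $J$.

\begin{theorem}
\label{thm:free}
Let $r=1$, and assume condition~\eqref{eq:regime} and $np\le n^{3/4}$. The following bounds hold with universal constants.
\begin{enumerate}
\item[(a)] For every matrix $M$, we have $\E\big[W_1(\wh\nu_I,\nu(M))\big]\le C/\sqrt{np\log n}$.
\item[(b)] Conversely, for every estimator $\nu^\dagger$ there is a BTL matrix $M$ with skills in $[-1,1]$ such that $\E\big[W_1(\nu^\dagger,\nu(M))\big]\ge c/\sqrt{np\log n}$.
\end{enumerate}
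\end{theorem}

\noindent In this range the parametric assumption is thus worth only a constant factor, just as it is for ranking~\cite{SW18}.

\section{Proofs}
\label{sec:proofs}

We abbreviate $\Delta=\Delta_\eta$ and $L=L_\eta$, and note that $\Delta\le1$ and $1\le L\le C\log n$. We rely on three published results.

The first is the entrywise bound for Rank Centrality due to Chen et al.~\cite{CFMW19}. Consider $k$ players with fixed skills in $[-B,B]$ under our sampling design, with $kp\ge C\log k$. With probability $1-O(k^{-5})$, the output $\pi$ satisfies
\[
\|\pi-\pi^*\|_\infty\le C\|\pi^*\|_\infty\sqrt{\frac{\log k}{kpr}},\qquad\text{where }\pi_i^*=\frac{e^{w_i}}{\sum_je^{w_j}}.
\]
Apply this to the two fits in Step 1 and take logarithms. For $C_0$ large enough, the event
\begin{equation}
\label{eq:pilot}
\good:=\Big\{\max_{i\in I,\,j\in J}|\Mt_{ij}-M_{ij}|\le C\sqrt{\log n/d}\Big\}
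\end{equation}
then has probability $1-O(n^{-5})$.

The second is the standard risk bound for kernel density estimation~\cite[Section 1.2.3]{Tsy09}. Let $\nu$ be the empirical distribution of $N$ independent draws from a density $g$ that vanishes outside $[0,1]$ and has $\eta$-H\"older norm at most $C$. The kernel $K_1$ is a Schwartz function with integral one and vanishing moments, so
\begin{equation}
\label{eq:kde}
\E\|K_\Omega*\nu-g\|_2^2\le C\big(\Omega^{-2\eta}+\Omega/N\big).
\end{equation}

The third is Assouad's lemma~\cite[Theorem 2.12]{Tsy09}. Let $\{\mathbb P_t\}$ be distributions indexed by $t\in\{0,1\}^Q$, and let $D_{\mathrm H}$ denote the Hamming distance. Suppose that $\mathbb P_t$ and $\mathbb P_{t'}$ are within total variation distance $\frac12$ whenever $D_{\mathrm H}(t,t')=1$. Then every estimator $t^\dagger$ satisfies
\begin{equation}
\label{eq:assouad}
\max_t\E_t\big[D_{\mathrm H}(t^\dagger,t)\big]\ge Q/4 .
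\end{equation}

\subsection{Proof of Theorem~\ref{thm:density}}

We prove the two parts first, and then the four lemmas that they use.

\subsubsection{Proof of part (a)}

The first lemma analyzes the counting step, and makes no use of the BTL model. The second shows that Step 4 is stable.

\begin{lemma}
\label{lem:count}
Let $M$ be any matrix of comparison probabilities, and let $\Mt$ be a fixed matrix with $|\Mt_{ij}-M_{ij}|\le\rho$ on $I\times J$. Suppose that $\Omega^2\rho^2\le N$, and put
\[
V:=\frac1N\exp\Big(\frac{\Omega^2}{Np}\Big(\rho^2+\frac1{4r}\Big)\Big)+\Big(\frac{\Omega^2\rho^2}N\Big)^2 .
\]
Then
\[
\E\|\wh g_I-K_\Omega*\nu_I\|_2^2\le\Omega V,\qquad
\E\|\wh g_I-K_\Omega*\nu_I\|_*^2\le\frac{CV}\Omega,\qquad
\|K_\Omega*\nu_I-\nu_I\|_*\le\frac C\Omega .
\]
\end{lemma}

\begin{lemma}
\label{lem:invert}
For each $q\in\R^{2N}$ with entries summing to $N$, the system~\eqref{eq:system} has a unique solution. The solutions $(x,y)$ and $(x',y')$ for two such vectors $q,q'$ satisfy $\|y-y'\|_1\le C\|q-q'\|_1$.
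\end{lemma}

The loss is bounded because of the clipping, so the complement of $\good$ contributes $O(n^{-5})$ to the risk. This is negligible, since $\Delta^{2\eta}\ge1/n$. We write $\E_\good[X]=\E[X\mathbf 1_\good]$.

\paragraph{The size of $V$.} Condition on all the skills and on the data used in Step 1. These determine $\good$, and the games between $I$ and $J$ retain their law. On $\good$ we may therefore apply Lemma~\ref{lem:count} with $\rho^2=C\log n/d$. By condition~\eqref{eq:regime} we have $\rho^2\le C/r$, and by definition $\Omega^2\le c_1^2dL$. So the exponent in $V$ is at most $Cc_1^2L$, which is at most $L/2$ for small $c_1$. Moreover $\Omega^2\rho^2\le C\log^2n\le\sqrt N$. Hence
\begin{equation}
\label{eq:V}
V\le\frac{Ce^{L/2}}n\le C\Delta^{2\eta+1}.
\end{equation}
To check the last step, put $z=n/d^{\eta+1/2}$, so that $e^{L/2}=\sqrt{e+z}$. If $z\le1$, use $n\Delta^{2\eta+1}\ge1$. If $z>1$, use $n\Delta^{2\eta+1}\ge zL^{-\eta-1/2}\ge c\sqrt{e+z}$.

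\paragraph{The error in the sorted skills.} Let $\bar w$ be the mean skill in $J$. Let $x$ and $y$ list the skills of $I$ and of $J$ in increasing order, with $\bar w$ subtracted. Scores increase with skill, so $(x,y)$ solves~\eqref{eq:system} when $q$ consists of the sorted true scores. The entries of this $q$ sum to $N$, because $M_{ij}+M_{ji}=1$.

By the definition of $\wh\nu_I$, we have $W_1(\wh\nu_I,\nu_I)\le2\|\wh g_I-\nu_I\|_*$. The quantile function of $\nu_I$ is constant on each interval $(\frac{i-1}N,\frac iN)$, so the averaging in Step 3 does not increase the $L^1$ error. Adding the common constant at most doubles the total error. Lemma~\ref{lem:invert} now gives
\begin{equation}
\label{eq:R}
R:=\frac1N\|\wh y-y\|_1\le C\big(\|\wh g_I-\nu_I\|_*+\|\wh g_J-\nu_J\|_*\big).
\end{equation}
Together with Lemma~\ref{lem:count} and the bound~\eqref{eq:V}, this yields
\begin{equation}
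\label{eq:R1}
\E_\good[R^2]\le C(\Delta^{2\eta+2}+\Delta^2)\le C\Delta^2 .
\end{equation}
We have not yet used the density, so~\eqref{eq:R1} also holds for $\eta=0$ and any $\mu\in\mathcal P$.

\paragraph{The error in the score density.} Let $T(w)=\frac1N\sum_jF(w-y_j)$, so that $\theta_i=T(w_i-\bar w)$ for $i\in I$. Given the skills in $J$, these scores are independent, with a common density $g$ determined by
\begin{equation}
\label{eq:change}
f(w+\bar w)=g(T(w))\,T'(w),\qquad w\in\R .
\end{equation}
Each derivative of $T$ is bounded by a constant, and $T'\ge c$ on $[-2B-1,2B+1]$. Hence $g$ has $\eta$-H\"older norm at most $C$, and it vanishes outside $[0,1]$. Since $\Omega/N\le C\Delta^{2\eta}$, the bounds~\eqref{eq:kde} and~\eqref{eq:V} and Lemma~\ref{lem:count} give
\begin{equation}
\label{eq:g}
\E_\good\|\wh g_I-g\|_2^2\le C\Delta^{2\eta}.
\end{equation}
We also have $\|\wh g_I-\nu_I\|_*\le C\|\wh g_I-g\|_2+W_1(g,\nu_I)$ and $\E[W_1(g,\nu_I)^2]\le1/N$. The same bounds hold for $J$. Thus~\eqref{eq:R} implies $\E_\good[R^2]\le C\Delta^{2\eta}$.

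Let $\gamma=\min\{\eta,1\}$. Using the last bound when $\eta\ge1$, and using~\eqref{eq:R1} with Jensen's inequality when $\eta<1$, we obtain
\begin{equation}
\label{eq:R2}
\E_\good[R^{2\gamma}]\le C\Delta^{2\eta}.
\end{equation}

\paragraph{The error in the skill density.} By~\eqref{eq:change}, the estimate before clipping satisfies
\[
\wh f-f(\cdot+\bar w)=\big[(\wh g_I-g)\circ\wh T\big]\,\wh T'+\big[(g\circ\wh T)\,\wh T'-(g\circ T)\,T'\big].
\]
Since $0<\wh T'\le\frac14$, a change of variables bounds the squared $L^2$ norm of the first term by $\frac14\|\wh g_I-g\|_2^2$. The functions $F$ and $F'$ are bounded and Lipschitz, so
\[
\|\wh T-T\|_\infty+\|\wh T'-T'\|_\infty\le C\min\{R,1\}.
\]
Because $g$ is bounded and $\gamma$-H\"older, the second term is at most $CR^\gamma$ in absolute value at every point. The target $f(\cdot+\bar w)$ vanishes outside $[-2B,2B]$ and takes values in $[0,H]$. So we need only integrate over that interval, and clipping can only reduce the error. The claim follows from~\eqref{eq:g} and~\eqref{eq:R2}.

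\subsubsection{Proof of part (b)}
\label{sec:lower}

We construct a hypercube of densities, show that translations cannot bring them close together, and then bound the information in the data.

\paragraph{The base density.} Let $f_0=h+h_1$, where $h,h_1\ge0$ each have integral $\frac12$. The function $h_1$ is smooth, supported in $[0,B]$, and positive on $[B/4,3B/4]$. The function $h$ serves to fix the location. Take a smooth, nonzero $\zeta\ge0$ supported in $[-B,-B/2]$. If $\eta\ge1$, let $h$ be proportional to $\zeta$. If $0<\eta<1$, let $h$ be proportional to
\[
\zeta(w)\sum_{k\ge0}2^{-k\eta}\big(1+\cos(2^kw)\big),
\]
which is $\eta$-H\"older because the series is a Weierstrass function. In both cases, with $\gamma=\min\{\eta,1\}$,
\begin{equation}
\label{eq:marker}
\|h-h(\cdot-s)\|_2\ge c|s|^\gamma\qquad\text{for }|s|\le B/4 .
\end{equation}
To see this, note that the left side is continuous and positive for $s\ne0$, so only small $s$ matter. For $\eta\ge1$ it is asymptotic to $|s|\,\|h'\|_2$. For $\eta<1$ and large $k$, consider the Fourier transform of $h$ on a small interval of fixed length around $2^k$. The $k$th cosine contributes at least $c2^{-k\eta}$ in modulus. All other terms together contribute $O(4^{-k})$, by the rapid decay of the transform of $\zeta$. Now choose $k$ with $2^k|s|\in[1,2)$ and apply Plancherel's theorem.

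\paragraph{The perturbations.} Take an integer $m\ge1$ and a number $\delta>0$ with $m\delta\le\min\{\frac15,\frac B6\}$. Define coefficients $\lambda_l$ by
\begin{equation}
\label{eq:lambda}
\sum_{l=0}^{3m-1}\lambda_lz^l=2^{-m}(1-z)^m\sum_{k=0}^{2m-1}(-z)^k .
\end{equation}
Each $(-1)^l\lambda_l$ is a partial sum of the numbers $2^{-m}\binom mk$. Hence $|\lambda_l|\le1$, with equality for $m\le l<2m$. Setting $z=1$ shows that $\sum_l\lambda_l=0$.

Fix a smooth, nonzero function $b$ supported in $(0,1)$, with $|b|\le1$ and $\int b=0$. Place $Q=\lfloor B/(6m\delta)\rfloor$ disjoint windows $U_a=[v_a,v_a+3m\delta)$ in $[B/4,3B/4]$, and set
\[
\varphi_a(w):=\sum_{l=0}^{3m-1}\lambda_l\,b\Big(\frac{w-v_a}\delta-l\Big),\qquad
f_t:=f_0+\epsilon\sum_{a=1}^Qt_a\varphi_a,\quad t\in[0,1]^Q .
\]
Take $\epsilon=c_2\delta^\eta$ with $c_2$ small. The bumps have disjoint supports, so $f_t\in\Hol$ when $H_0$ is large enough, and $f_t\ge c$ on every window. Moreover $\|\varphi_a\|_2^2\ge cm\delta\ge c/Q$.

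\paragraph{Separation.} We claim that for $t,t'\in\{0,1\}^Q$,
\begin{equation}
\label{eq:sep}
D_2(f_t,f_{t'})^2\ge c\,\|f_t-f_{t'}\|_2^2\ge c\,\epsilon^2D_{\mathrm H}(t,t')/Q .
\end{equation}
Only the first inequality needs proof. Let $S(s)=\|f_t-f_{t'}(\cdot-s)\|_2$. If $|s|\le B/4$, then $h$ and $h(\cdot-s)$ do not overlap the other components, so $S(s)\ge c|s|^\gamma$ by~\eqref{eq:marker}. It follows that $S(0)\le S(s)+C|s|^\gamma\le CS(s)$. If $|s|>B/4$, then $\|f_0-f_0(\cdot-s)\|_2$ is bounded below by a positive constant. For small $c_2$ so is $S(s)$, and again $S(0)\le CS(s)$.

\paragraph{Information.} We give the estimator an \emph{enlarged tournament}, with the same $p$ and $r$, whose number of players is uniform on $\{n+1,\dots,2n\}$. Extra players can be discarded, so a lower bound for this experiment implies one for the original. Let $O_{ij}$ be the record of the pair $\{i,j\}$, consisting of $A_{ij}$ and the outcomes of any games played. The next lemma reduces the whole tournament to a single player whose opponents' skills are known.

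\begin{lemma}
\label{lem:fisher}
Let $f$ be a density, and let $\varphi=uf$ with $u$ bounded and $\int\varphi=0$. With skills drawn from $f$, define
\[
\info_k:=\E\Big[\E\big[u(w_1)\mid(w_j,O_{1j})_{2\le j\le k}\big]^2\Big].
\]
In the enlarged tournament with skill density $f+s\varphi$, the Fisher information about $s$ at $s=0$ is at most $6n\,\info_{2n}$.
\end{lemma}

\begin{lemma}
\label{lem:single}
Let $f=f_t$ with $t\in[0,1]^Q$, and let $\varphi=\varphi_a$. Then $\info_{2n}\le Cm\delta$. If in addition $dm\delta^2\le c_3$ for a small constant $c_3$, then $\info_{2n}\le Cm\delta\,(2^{-m}+n^{-1})$.
\end{lemma}

By Lemma~\ref{lem:fisher}, the Fisher information about any coordinate $t_a$ is at most $6n\epsilon^2\info_{2n}$. We make two choices of $(m,\delta)$, each involving a small constant $c_4$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Take $m=1$ and $\delta=c_4n^{-1/(2\eta+1)}$. By the first bound of Lemma~\ref{lem:single}, the information is at most $Cc_2^2n\delta^{2\eta+1}\le Cc_2^2$.
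\item Take $m=\lceil3L\rceil$ and $\delta=c_4/\sqrt{dm}$. This is admissible, because $m\delta=c_4\sqrt{m/d}$ and $m\le C\log n\le Cd$. Since $n\delta^{2\eta+1}\le e^L\le e^{m/3}$, the second bound shows that the information is at most $Cc_2^2(me^{m/3}2^{-m}+1)\le Cc_2^2$.
\end{enumerate}
For small $c_2$, the information is at most one on all of $[0,1]^Q$ in both cases. The sample space is finite, and the probabilities $\mathbb P_t(x)$ are polynomials in $t$. The Cauchy--Schwarz inequality gives $\sum_x|\partial\mathbb P_t(x)/\partial t_a|\le1$. Integrating over $t_a$ shows that adjacent vertices of the cube are within total variation distance $\frac12$.

Given $f^\dagger$, let $t^\dagger$ minimize $D_2(f^\dagger,f_t)$ over $t\in\{0,1\}^Q$. The triangle inequality gives $D_2(f_{t^\dagger},f_t)\le2D_2(f^\dagger,f_t)$. By~\eqref{eq:assouad} and~\eqref{eq:sep}, the worst-case risk is at least $c\epsilon^2$, which is of order $\delta^{2\eta}$. The two choices of $\delta$ give the two terms of $\Delta^{2\eta}$.

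\subsubsection{Proof of Lemma~\ref{lem:count}}

Fix $|\omega|\le\Omega$ and $i\in I$, and put $a_j=\omega(M_{ij}-\Mt_{ij})/N$. The factors in~\eqref{eq:Z} are independent, and each is present with probability $p$. Therefore
\[
\E Z_i(\omega)=e^{\iu\omega\theta_i}\prod_{j\in J}(1+\iu a_j)e^{-\iu a_j}.
\]
In particular $|\E Z_i(\omega)|\ge1$. For real $a$ we have $|(1+\iu a)e^{-\iu a}-1|\le a^2/2$. Since $\sum_ja_j^2\le\omega^2\rho^2/N\le1$, it follows that
\[
|\E Z_i(\omega)-e^{\iu\omega\theta_i}|\le\exp\Big(\frac12\sum_ja_j^2\Big)-1\le\frac{\omega^2\rho^2}N .
\]
Given a meeting, the second moment of $Y_{ij}-\Mt_{ij}$ is at most $\sigma^2:=\rho^2+\frac1{4r}$. Hence
\[
\E|Z_i(\omega)|^2\le\Big(1+\frac{p\,\omega^2\sigma^2}{(Np)^2}\Big)^N\le e^{\omega^2\sigma^2/(Np)} .
\]
The variance of $Z_i(\omega)$ is thus at most $e^{\omega^2\sigma^2/(Np)}-1$. By convexity, this is at most $(\omega/\Omega)^2e^{\Omega^2\sigma^2/(Np)}$. The variables $Z_i(\omega)$ for $i\in I$ are independent, so
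\begin{equation}
\label{eq:cf}
\E\Big|\frac1N\sum_{i\in I}\big(Z_i(\omega)-e^{\iu\omega\theta_i}\big)\Big|^2\le\frac{\omega^2}{\Omega^2}\,V .
\end{equation}

The Fourier transform of $\xi:=\wh g_I-K_\Omega*\nu_I$ is $\chi(\omega/\Omega)$ times the average in~\eqref{eq:cf}. The first claim is now Plancherel's theorem. The test functions $u$ that define $\|\cdot\|_*$ satisfy $\|u\|_2^2+\|u'\|_2^2\le C$. So Plancherel's theorem and the Cauchy--Schwarz inequality give
\[
\E\|\xi\|_*^2\le C\int_{-\Omega}^\Omega\frac{V\omega^2}{\Omega^2(1+\omega^2)}\,d\omega\le\frac{CV}\Omega .
\]
Finally, every $1$-Lipschitz $u$ satisfies $\|K_\Omega*u-u\|_\infty\le\int|x|\,|K_\Omega(x)|\,dx\le C/\Omega$, which is the third claim.

\subsubsection{Proof of Lemma~\ref{lem:invert}}

We have $\bar F(-t)=1-\bar F(t)$ and $\kappa/4\le\bar F'\le1/4$, where $\kappa:=4F'(2B)\in(0,1)$. Let $G$ be an antiderivative of $\bar F$. The first two sets of equations in~\eqref{eq:system} say that the gradient of the convex function
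\[
\frac1N\sum_{i,j}G(x_i-y_j)-\sum_iq_i^Ix_i+\sum_j(1-q_j^J)y_j
\]
vanishes. Since the entries of $q$ sum to $N$, this function is unchanged when a common constant is added to all the $x_i$ and $y_j$. On the subspace $\sum_jy_j=0$ we have $\frac1N\sum_{i,j}(x_i-y_j)^2=\|x\|_2^2+\|y\|_2^2$, so the function is strongly convex there. Existence and uniqueness follow.

Now let $\alpha=x-x'$, $\beta=y-y'$ and $\varepsilon=\|q-q'\|_1/N$. By the mean value theorem,
\[
\bar F(x_i-y_j)-\bar F(x_i'-y_j')=k_{ij}(\alpha_i-\beta_j)\qquad\text{with }k_{ij}\in[\kappa/4,1/4].
\]
Let $P$ and $P'$ be the stochastic matrices obtained by normalizing the rows of $(k_{ij})$ and of its transpose. Their entries lie in $[\kappa/N,1/(\kappa N)]$. Subtracting the two systems gives
\[
\alpha=P\beta+v,\qquad\beta=P'\alpha+v',\qquad\text{where }\|v\|_1+\|v'\|_1\le CN\varepsilon .
\]
The vector $\beta^\circ:=\beta-v'$ therefore satisfies
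\[
\beta^\circ=P'P\beta^\circ+(P'Pv'+P'v).
\]
By the upper bound on the entries, the term in parentheses has $\ell_\infty$ norm at most $C\varepsilon$. The stochastic matrix $P'P$ has entries at least $\kappa/N$, so it contracts the oscillation (maximum minus minimum) of a vector by the factor $1-\kappa$. Hence the oscillation of $\beta^\circ$ is at most $C\varepsilon$. The mean of $\beta^\circ$ is at most $C\varepsilon$ in absolute value, because $\beta$ has mean zero. Thus $\|\beta^\circ\|_\infty\le C\varepsilon$, and $\|\beta\|_1\le N\|\beta^\circ\|_\infty+\|v'\|_1\le CN\varepsilon$.

\subsubsection{Proof of Lemma~\ref{lem:fisher}}

First fix the number of players $k$, and let $O$ denote all the records. The derivative of the log-likelihood at $s=0$ is $\E[\sum_iu(w_i)\mid O]$. Define
\[
\psi_i:=\E\big[u(w_i)\mid O,(w_j)_{j\ne i}\big]=\E\big[u(w_i)\mid(w_j,O_{ij})_{j\ne i}\big].
\]
The two expressions agree because, given the other skills, the records not involving $i$ are independent of $w_i$ and of the records of $i$. By the tower property and Jensen's inequality, the Fisher information is at most
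\[
\E\Big[\Big(\sum_i\psi_i\Big)^2\Big]=k\,\info_k+k(k-1)\,\E[\psi_1\psi_2].
\]

For $i=1,2$, let $\psi_i'=\E[u(w_i)\mid(w_j,O_{ij})_{j\ge3}]$. The variable $\psi_2'$ is a function of $O$ and $(w_j)_{j\ne1}$, and it is independent of $w_1$. Hence $\E[\psi_1\psi_2']=\E[u(w_1)\psi_2']=0$. By symmetry, $\E[\psi_1'\psi_2]=0$. Given $(w_j)_{j\ge3}$, the variables $\psi_1'$ and $\psi_2'$ are independent and centered, so $\E[\psi_1'\psi_2']=0$ as well. Consequently
\[
\E[\psi_1\psi_2]=\E[(\psi_1-\psi_1')(\psi_2-\psi_2')]\le\E[(\psi_1-\psi_1')^2]=\info_k-\info_{k-1}.
\]
The last step holds because $\psi_1'$ is a conditional expectation of $\psi_1$, and is based on one opponent fewer. In particular, $\info_k$ is nondecreasing in $k$.

The information in the enlarged tournament is the average over $k=n+1,\dots,2n$. The differences telescope, and the average is at most
\[
2n\,\info_{2n}+\frac{4n^2}n(\info_{2n}-\info_n)\le6n\,\info_{2n}.
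\]

\subsubsection{Proof of Lemma~\ref{lem:single}}

Jensen's inequality gives $\info_{2n}\le\int\varphi_a^2/f_t\le Cm\delta$, which is the first claim.

For the second, condition on the set of opponents that player $1$ meets and on the skills of all the other players. These are independent of $w_1$. By the Chernoff bound, there are more than $4np$ opponents with probability at most $e^{-2np/3}\le1/n$. This case contributes at most $Cm\delta/n$, again by Jensen's inequality.

Otherwise, player $1$ plays at most $4d$ games. Let $\ell_w(x)$ be the probability of the outcome vector $x$ when $w_1=w$. For a complex function $\xi$ of the outcomes, put $\|\xi\|_w^2=\sum_x|\xi(x)|^2/\ell_w(x)$. The conditional second moment that we must bound is
\begin{equation}
\label{eq:mixture}
\sum_x\frac{\big(\int\varphi_a(v)\ell_v(x)\,dv\big)^2}{\int f_t(w)\ell_w(x)\,dw}
\le\frac C{m\delta}\,\sup_{w\in U_a}\Big\|\int\varphi_a(v)\,\ell_v\,dv\Big\|_w^2 .
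\end{equation}
Here we used $f_t\ge c$ on $U_a$, together with the inequality $(\int_{U_a}\ell_w\,dw)^{-1}\le|U_a|^{-2}\int_{U_a}\ell_w^{-1}\,dw$.

The function $F$ is analytic, with bounded derivative, on the strip $|\operatorname{Im}z|\le2$. So $\ell_z$ is defined and analytic there. For $w\in U_a$ and complex $z$ with $|z-w|\le1$, summing over the two outcomes of each game gives
\begin{equation}
\label{eq:complex}
\|\ell_z\|_w^2=\prod_{\text{games}}\Big(1+\frac{|F(z-w_j)-F(w-w_j)|^2}{F(w-w_j)\,(1-F(w-w_j))}\Big)\le e^{Cd|z-w|^2},
\end{equation}
where $w_j$ is the skill of the opponent in that game.

For $v\in U_a$, the residue theorem yields
\[
\sum_{l=0}^m(-1)^{m-l}\binom ml\ell_{v+\delta l}=\frac{m!}{2\pi\iu}\oint_{|z|=2m}\frac{\ell_{v+\delta z}}{z(z-1)\cdots(z-m)}\,dz .
\]
On this circle the denominator has modulus at least $2m\cdot m^m$, and $|v+\delta z-w|\le5m\delta\le1$. Since $m!\le m^m$, the bound~\eqref{eq:complex} shows that the left side has $\|\cdot\|_w$ norm at most $e^{Cdm^2\delta^2}$. By~\eqref{eq:lambda},
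\[
\int\varphi_a(v)\,\ell_v\,dv=2^{-m}\delta\int_0^1b(y)\sum_{k=0}^{2m-1}(-1)^k\sum_{l=0}^m(-1)^l\binom ml\ell_{v_a+\delta(y+k)+\delta l}\,dy .
\]
The norm of this integral is therefore at most $2m\delta\,2^{-m}e^{Cdm^2\delta^2}$. Substituting into~\eqref{eq:mixture} gives the bound $Cm\delta\,4^{-m}e^{Cc_3m}$. This is at most $Cm\delta\,2^{-m}$ when $c_3$ is small.

\subsection{Proof of Corollary~\ref{cor:oracle}}

Put $z=n/d^{\eta+1/2}$. The ratio of the second term of $\Delta_\eta$ to the first, raised to the power $2\eta+1$, equals $z/\log^{\eta+1/2}(e+z)$. This is bounded if and only if $z$ is bounded, which proves the first claim. For a round robin we have $z=n^{1/2-\eta}$. Thus $z\le1$ when $\eta\ge\frac12$. When $\eta<\frac12$, the second term dominates and $L_\eta$ is of order $\log n$.

\subsection{Proof of Theorem~\ref{thm:wass}}

\subsubsection{Proof of part (a)}

The centered skills $y_j$ lie in $[-2B,2B]$, so $\wh\mu$ is within $W_1$ distance $R$ of their empirical distribution. That distribution is a translate of the empirical distribution of $N$ independent draws from $\mu$, whose expected $W_1$ distance from $\mu$ is at most $B/\sqrt N$. The loss is bounded, so~\eqref{eq:pilot} and~\eqref{eq:R1} give
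\[
\E\big[D_W(\wh\mu,\mu)\big]\le C(\Delta_0+n^{-1/2}).
\]
If $d\ge n$, then $\Delta_0\le n^{-1/2}$. If $d<n$, then $L_0\ge\frac12\log n$. The claim follows in both cases.

\subsubsection{Proof of part (b)}

We use the densities $f_t$ of Section~\ref{sec:lower}, with $h$ proportional to $\zeta$ and with any amplitude $\epsilon\le c_2$. Because $\int b=0$, the antiderivative of each bump is supported on that bump's own interval of length $\delta$. So the antiderivative of $\varphi_a$ is supported in $U_a$ and has $L^1$ norm at least $cm\delta^2$.

Because $\sum_l\lambda_l=0$, all the $f_t$ have the same mean. Translating one of them by $s$ thus puts it at $W_1$ distance at least $|s|$ from each of the others, and moves it by exactly $|s|$. Hence, for $t,t'\in\{0,1\}^Q$,
\[
D_W(f_t,f_{t'})\ge\tfrac12W_1(f_t,f_{t'})\ge c\,\epsilon\,\delta\,D_{\mathrm H}(t,t')/Q .
\]
As before, Assouad's lemma gives the lower bound $c\epsilon\delta$ whenever the Fisher information is at most one. Choice (ii) of Section~\ref{sec:lower}, with $\eta=0$ and $\epsilon=c_2$, gives a bound of order $(dL_0)^{-1/2}\ge c(d\log n)^{-1/2}$. Next take $m=1$, a small constant $\delta$, and $\epsilon=c_2/\sqrt n$. The first bound of Lemma~\ref{lem:single} then gives the term $n^{-1/2}$.

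\subsection{Proof of Theorem~\ref{thm:free}}

\subsubsection{Proof of part (a)}

Condition on $I$ and $J$, and apply Lemma~\ref{lem:count} with $\rho=1$. For small $c_1$ and large $n$, we have $\Omega\le n^{2/5}$ and
\[
V\le C\big(n^{-1/2}+\Omega^4/n^2\big)\le C/\Omega .
\]
Therefore $\E[W_1(\wh\nu_I,\nu_I)]\le2\,\E\|\wh g_I-\nu_I\|_*\le C/\Omega$.

It remains to compare $\nu_I$ with $\nu(M)$. The mean of $N$ numbers sampled without replacement from a list in $[0,1]$ has variance at most $1/N$. Applied to row $i$ of $M$, this gives $\E[\,|\theta_i-\tau_i|\mid i\in I\,]\le C/\sqrt n$. Applied to the indicators $\mathbf 1\{\tau_i\le x\}$ for each $x$, it shows that the empirical distribution of $(\tau_i)_{i\in I}$ is within expected $W_1$ distance $C/\sqrt n$ of $\nu(M)$. Thus $\E[W_1(\nu_I,\nu(M))]\le C/\sqrt n\le C/\Omega$.

\subsubsection{Proof of part (b)}

Suppose that $\nu^\dagger$ has risk at most $\varepsilon$ for every BTL matrix with skills in $[-1,1]$. Take $B=1$, and draw the skills from any $\mu\in\mathcal P$. Consider the system~\eqref{eq:system} with $N$ replaced by $n$. When $q^I$ and $q^J$ both equal the sorted vector of scores $\tau_i$, it is solved by taking both $x$ and $y$ to be the sorted, centered skills.

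Now carry out Steps 3 and 4 with $N$ replaced by $n$, and with $\nu^\dagger$ in place of both $\wh\nu_I$ and $\wh\nu_J$. By Lemma~\ref{lem:invert}, the resulting estimator $\mu^\dagger$ satisfies $\E[D_W(\mu^\dagger,\mu)]\le C(\varepsilon+n^{-1/2})$ for every $\mu\in\mathcal P$. Theorem~\ref{thm:wass}(b) then gives
\[
\varepsilon\ge\frac c{\sqrt{np\log n}}-\frac1{\sqrt n}.
\]
The last term is of smaller order when $np\le n^{3/4}$, which proves the claim.

\section{Discussion}
\label{sec:discussion}

We have determined the minimax rates for estimating a skill distribution from a random tournament, both for smooth densities and for arbitrary bounded distributions. Win counts, which suffice for optimal ranking, also lead to optimal estimates of the population. They resolve it on a scale finer than that at which any one player can be placed.

Several questions are left open. Our results require $np\gtrsim\log n$. In sparser tournaments, statistics that follow longer chains of opponents may improve on counts, and we do not know the rate. Theorem~\ref{thm:density} does not cover densities that jump at the ends of their support, although Theorem~\ref{thm:wass} does. The cutoff $\Omega$ depends on the smoothness, and a data-driven choice would be useful in practice. Finally, many competitions pair players of similar strength adaptively, and it would be interesting to know whether such pairing changes the resolution.

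\end{document}
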